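# Eigenvector Approximation Beyond Gaussian Noise: The Sharp Query Complexity of Spiked Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact, adaptive matrix–vector products are needed to find the spike in $M=\lambda\theta\theta^\top+W/\sqrt d$ when the Wigner matrix $W$ is not Gaussian. Suppose the entries have variance one and a density that is positive and $C^2$ on an interval and zero elsewhere. Suppose also that shifting this density by $t$ moves it by $O(|t|^\kappa)$ in Hellinger distance; $\kappa=1$ means finite Fisher information. For $\lambda>1$, we show that every algorithm needs $(\kappa-o(1))\log d/(2\log\lambda)$ queries to correlate with $\theta$. For every $\lambda$, it needs $d^\kappa/\mathrm{polylog}(d)$ queries to beat the overlap $(1-\lambda^{-2})_+$ of ordinary PCA. Thus the known polynomial-time improvements on PCA for smooth non-Gaussian noise require almost as many products as reading the matrix. We also give algorithms showing that the constant and the exponent are sharp. For example, uniform noise needs asymptotically half as many queries as Gaussian noise when $\lambda>1$, and about $\sqrt d$ queries when $\lambda<1$. The proof replaces rotational invariance by a transport of the noise within the set of matrices consistent with the algorithm's observations.

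## 1 Introduction

Rank-one PCA is the basic example of a non-convex problem that gradient methods solve efficiently. Its gradients are matrix–vector products. Simchowitz, El Alaoui and Recht [1] proved that $\Omega(\log d)$ products are necessary even when the eigengap is large, which separates PCA from convex optimization. Their hard instance is a rank-one spike plus Gaussian noise, and they read this as evidence that the logarithm is needed on typical matrices.

Their proof depends on the noise being exactly Gaussian. After any sequence of queries, the unexplored part of a Gaussian matrix is again Gaussian and independent of what was seen. For other noise laws the coordinate basis is special, and an algorithm can exploit it. With $\pm1$ noise, rounding a single column reveals the spike. With smooth noise of Fisher information $F>1$, an entrywise transformation followed by PCA finds the spike once $\lambda>1/\sqrt F$, whereas PCA alone needs $\lambda>1$ [9, 10]. So universality of the spectrum does not settle the following question.

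> Is the query complexity of PCA universal? Can an adaptive algorithm use the shape of the noise to converge faster than Lanczos, or to find a spike that PCA misses?

We answer this for a broad class of noise laws (Theorem 2.1). The factor by which the squared overlap can grow per query is universal and equals $\lambda^2$. So is the overlap at which growth stops, which is $(1-\lambda^{-2})_+$. The shape of the noise contributes only an additive term, of order $Td^{-\kappa}$ up to logarithms, where $T$ is the number of queries. When the Fisher information is finite, this makes Lanczos optimal down to the leading constant. When the density has a hard edge, the additive term can be realized and gives faster algorithms (Theorem 2.3).

### 1.1 Proof Techniques

As in [1, 16], we bound the information about $\theta$ round by round. The difficulty is to compare the laws of the observations under two different spikes, because the conditional law of the noise has no usable formula.

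The matrices consistent with a given transcript form an affine subspace, which we call a *fiber*. The likelihood of the transcript is the integral of the noise density over its fiber. We compare two such integrals by a change of variables. Translating the noise costs at least the Fisher information. We instead move each entry at a speed given by a Stein kernel [14], so that the cost depends only on the variance. This idea comes from the variational formula of Ball, Barthe and Naor [13] for the Fisher information of a fixed marginal.

Here the fiber depends on the noise, which causes two problems. First, the linear terms in the cost need not average out. We cancel them by also moving in the opposite direction and using the nonnegativity of a second divergence. Second, the motion leaves the fiber and must be corrected without disturbing too many entries near the edge of the support. We show that this is possible for every $T$-dimensional query space, after setting aside $T\,\mathrm{polylog}(d)$ rows and columns.

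A finite-difference form of Stam's argument [15] then turns the comparison into a sharp recursion for the overlap.

### 1.2 Related Work

**Matrix–vector lower bounds.** For Gaussian noise, the sequel [2] to [1] bounds the growth of the squared overlap by $\lambda^{4T}$ and obtains the optimal dependence on the eigengap. Later lower bounds use Wishart matrices [3] or Haar-distributed eigenvectors [4, 5, 6]. All these proofs rely on rotational invariance. Zhang [7] identifies the degree threshold $\log d/(2\log\lambda)$ for polynomials of a spiked Gaussian matrix applied to a random vector. Bounds for discrete ensembles through communication complexity [8] require queries of bounded precision. We know of no earlier lower bound for exact adaptive queries to a spiked non-Gaussian Wigner matrix.

**Non-Gaussian spiked models.** Lesieur, Krzakala and Zdeborová [9] predicted that, given the whole matrix, the effective signal-to-noise ratio is $\lambda^2F$. Perry, Wein, Bandeira and Moitra [10] proved under regularity assumptions that transformed PCA reaches the resulting threshold. Our result says that the effective ratio for matrix–vector algorithms is $\lambda^2$.

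**Universality of iterative algorithms.** Universality is known for approximate message passing [11], and its optimality is known among general first-order methods [12]. These results concern a fixed number of iterations with regular update maps. We allow arbitrary measurable updates and polynomially many queries.

## 2 Statement of Main Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projection onto a subspace $V$.

**Definition (Regular noise).** Let $\kappa\in(0,1]$. A law $\mu$ with mean zero and variance one is *$\kappa$-regular* if its density $p$ is positive and $C^2$ on an open interval $\mathcal I$, possibly unbounded, vanishes outside $\mathcal I$, and satisfies
$$\int\big(\sqrt{p(w+t)}-\sqrt{p(w)}\big)^2dw\le C|t|^{2\kappa}\qquad\text{for all }t.$$
For $\kappa<1$, it has a *hard edge* if $\mathcal I$ has a finite endpoint whose $t$-neighborhood has mass at least $ct^{2\kappa}$ for all small $t$.

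**Example.** Gaussian mixtures, the logistic law and Student laws of finite variance are $1$-regular after standardization. So is any finite-variance law convolved with a Gaussian. The uniform and exponential laws have a hard edge with $\kappa=1/2$. The semicircle law has one with $\kappa=3/4$.

**Definition (Spiked Wigner model).** Let $W$ be symmetric, with the variables $W_{ij}$ for $i<j$ and $W_{ii}/\sqrt2$ independent of law $\mu$. Let $\theta$ be independent and uniform on the unit sphere of $\mathbb R^d$. Set $M=\lambda\theta\theta^\top+W/\sqrt d$.

**Definition (Query model).** A $T$-query algorithm chooses vectors $v^{(1)},\dots,v^{(T)}$, receives the exact products $Mv^{(t)}$, and returns a unit vector $\widehat v$. Each choice is a measurable function of the earlier answers and a random seed. The algorithm knows $\mu$ and $\lambda$, and its computation is unrestricted.

### 2.1 Lower Bound for Estimation

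**Theorem 2.1 (Main Theorem).** *Let $\mu$ be $\kappa$-regular, let $\lambda>0$, and fix any $\Lambda>\lambda^2$. For all $d\ge d_0(\mu,\lambda,\Lambda)$ and $T\ge1$, every $T$-query algorithm satisfies*
$$\mathbb E\langle\widehat v,\theta\rangle^2\le\min\Big\{\delta\sum_{t=0}^{T-1}\Lambda^t,\ \ \Big(1-\frac1\Lambda\Big)_++\sqrt\delta\Big\},\qquad \delta:=\frac{T\log^{17}d}{d^{\kappa}}.$$

Taking $\Lambda$ close to $\lambda^2$ gives the following.

**Corollary 2.2.** *Let $\mu$ be $\kappa$-regular, fix $c>0$, and let $d\to\infty$.*

1. *If $\lambda>1$ and $T\le(\kappa-c)\frac{\log d}{2\log\lambda}$, then $\mathbb E\langle\widehat v,\theta\rangle^2\to0$.*
2. *If $T\le d^\kappa/\log^{18}d$, then $\limsup\mathbb E\langle\widehat v,\theta\rangle^2\le(1-\lambda^{-2})_+$.*

Part 1 is also a lower bound for eigenvector approximation. If $\mu$ has a finite fourth moment, then $\|W\|/\sqrt d\to2$ [20], while $\|M\|\to\lambda+1/\lambda>2$ [21]. Since $\widehat v^\top M\widehat v\le\lambda\langle\widehat v,\theta\rangle^2+\|W\|/\sqrt d$, the algorithms in Part 1 reach a Rayleigh quotient of at most $2+o(1)$ in probability.

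Part 2 separates matrix–vector algorithms from polynomial time. For Gaussian-mixture noise and $1/\sqrt F<\lambda<1$, transformed PCA correlates with the spike [10]. Any algorithm that does so needs $d/\mathrm{polylog}(d)$ products.

### 2.2 Matching Upper Bounds

**Theorem 2.3.** *Let $\mu$ be $\kappa$-regular with subexponential tails. If $\kappa<1$, assume it has a hard edge.*

1. *For $\lambda>1$ and $c>0$, some algorithm with $(\kappa+c)\frac{\log d}{2\log\lambda}$ queries has $\langle\widehat v,\theta\rangle^2\to1-\lambda^{-2}$ in probability.*
2. *If $\kappa<1$, then for every $\lambda>0$, some algorithm with $\lceil d^\kappa\rceil$ non-adaptive queries has $\langle\widehat v,\theta\rangle^2\ge c(\mu,\lambda)>0$ with probability tending to one.*

The number of queries needed for constant overlap is therefore as follows.

| Noise | $\lambda>1$, up to a factor $1+o(1)$ | $\lambda<1$, up to logarithms |
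|---|---|---|
| Gaussian mixture, logistic | $\frac{\log d}{2\log\lambda}$ | $d$, if recovery is possible at all |
| Semicircle | $\frac{3\log d}{8\log\lambda}$ | $d^{3/4}$ |
| Uniform, exponential | $\frac{\log d}{4\log\lambda}$ | $d^{1/2}$ |

## 3 Reduction to a Divergence Bound

Throughout, $d$ is large, and $C$ denotes constants that do not depend on $d$, $T$ or the algorithm. We may assume $\delta\le1$, since otherwise Theorem 2.1 is trivial. By conditioning on the seed, we may assume the algorithm is deterministic. We may also assume its queries are linearly independent. We rescale the input to $\sqrt d\,M$.

Give the symmetric matrices the inner product $\frac12\mathrm{tr}(AB)$, with norm $|A|$. Orthonormal coordinates are $A_e=A_{ij}$ for $e=\{i,j\}$ with $i<j$, and $A_e=A_{ii}/\sqrt2$ for $e=\{i,i\}$. The coordinates $W_e$ are i.i.d.

We first smooth the noise on a very small scale. The next lemma is proved in Appendix A.

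**Lemma 3.1 (Smoothing).** *Let $q$ be the convolution of $p$ with the Cauchy density of scale $\nu=d^{-8/\kappa}$. Put $\varphi=-\log q$ and $b=\log(2+2\nu^{-2})$. Then:*

1. *$\mathrm{TV}(p,q)\le Cd^{-4}$.*
2. *$|\varphi(w+t)-\varphi(w)|\le\min\{|t|/\nu,\ \log(2+2t^2/\nu^2)\}$ for all $w,t$.*
3. *$\varphi''\to(-\log p)''$ uniformly on compact subsets of $\mathcal I$ as $d\to\infty$.*
4. *$\mathbb E_{w\sim q}\exp\big((\varphi(w+t)-\varphi(w))/b\big)\le1+C|t|^{2\kappa}$ for $|t|\le1$.*

Replacing $p$ by $q$ changes the expected squared overlap by $O(d^{-2})$. From here through Section 5, the $W_e$ have density $q$.

Let $\mathbf P_X$ be the law of the transcript on input $X+W$. Put $\rho=d^{-1/2}\log^3d$. Call a matrix *flat* if it equals $uv^\top+vu^\top$ with $\|u\|_\infty\|v\|_\infty\le\rho$. For $S\subset[d]$, write $V_S=V+\mathrm{span}\{e_j:j\in S\}$.

**Proposition 3.2 (Divergence bound).** *Fix $\eta\in(0,1)$. Run an algorithm with at most $T$ queries on $X+W$, where $X$ is a fixed symmetric matrix, and let $V$ be the span of its queries. There is a set $S\subset[d]$ with $|S|\le T\log^9d$, determined by $V$ and $W$ alone, with the following property. For every fixed symmetric $\Delta$ with entries bounded by $\rho$, and every flat $\Gamma$ that is a function of $(V,S)$,*
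$$\mathsf{KL}(\mathbf P_X\|\mathbf P_{X-\Delta})\le\big(\tfrac12+\eta\big)\mathbb E|\Gamma|^2+C\log d\cdot\mathbb E\|(\Delta-\Gamma)P_{V_S}\|_F^2+CTd^{1-\kappa}\log^{16}d .$$
*The constant $C$ depends only on $\mu$ and $\eta$.*

The matrix $\Gamma$ stands in for the part of $\Delta$ that the queries see. The coefficient $\frac12$ is the one for Gaussian noise. We prove the proposition in Section 5.

### 3.1 Proof of Theorem 2.1

Let $x,g\sim\mathcal N(0,\mathrm{Id}/d)$ be independent, and set $\theta=x/\|x\|$. Let $Z_t$ be the transcript after $t$ queries. Define
$$I_t=I(x;Z_t),\qquad m_t=1-e^{-2I_t/d},\qquad s_t=e^{2I_t/d}-1 .$$
These are finite by Lemma 3.1(2), and $m_0=0$. Call a vector *typical* if its norm lies in $[\frac12,2]$ and its entries are bounded by $d^{-1/2}\log d$. Both $x$ and $g$ are typical except with superpolynomially small probability.

**Step 1: information limits overlap.** Suppose a random vector $a$ satisfies $\|x-a\|^2\le\|x\|^2-\|a\|^2$. Suppose also that $a$ lies within $1/d$ of a point $\widehat a$ on a list of size $e^\ell$ determined by $Z_t$. Then $I(x;\widehat a)\le I_t+\ell$. The Gaussian rate–distortion bound [23] gives $\mathbb E\|x-\widehat a\|^2\ge e^{-2(I_t+\ell)/d}$. Hence
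$$\mathbb E\|a\|^2\le m_t+C(\ell+1)/d.\tag{1}$$
Take $a=\langle\widehat v,x\rangle\widehat v$ for typical $x$, and $a=0$ otherwise. Since $\|x\|$ is independent of $(\theta,Z_T)$, we get
$$\mathbb E\langle\widehat v,\theta\rangle^2=\mathbb E\langle\widehat v,x\rangle^2\le m_T+C\log d/d.\tag{2}$$

**Step 2: perturbing the spike.** Fix a small $\epsilon>0$ and put $x'=x+\epsilon g$. Write $\mathsf h$ for differential entropy. The conditional entropy power inequality [23] states that
$$e^{2\mathsf h(x'|Z_t)/d}\ge e^{2\mathsf h(x|Z_t)/d}+e^{2\mathsf h(\epsilon g)/d}.$$
Together with $I(x;Z_t\mid x')=I_t-I(x';Z_t)$, this gives the first inequality in
$$\frac d2\log\Big(1+\frac{\epsilon^2s_t}{1+\epsilon^2}\Big)\le I(x;Z_t\mid x')\le\mathbb E\,\mathsf{KL}(\mathbf P_X\|\mathbf P_{X-\Delta}).\tag{3}$$
Here $X=\lambda\sqrt d\,\theta\theta^\top$, $\Delta=\lambda\sqrt d\,(\theta\theta^\top-x'x'^\top)$, and the algorithm is stopped after $t$ queries. The second inequality holds because $\mathbf P_{X-\Delta}$ depends on $x'$ alone. By Lemma 3.1(2), atypical $x$ or $g$ contribute $O(1)$ to the right side. For typical ones, the entries of $\Delta$ are bounded by $\rho$, and we apply Proposition 3.2 with $\eta=\epsilon$.

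**Step 3: choosing $\Gamma$.** Write $P=P_{V_S}$. Its rank is at most $n:=2T\log^9d$. Let $\mathrm{clip}$ truncate each coordinate to $[-d^{-1/2}\log d,\ d^{-1/2}\log d]$, and let $\Psi$ be a convex function with gradient $\mathrm{clip}$. For typical $x$, let $v$ maximize
$$\langle v,x\rangle-\Psi(v)-\|v\|^2/(2d)$$
over $V_S$, and set $a=\mathrm{clip}(v)$. For atypical $x$, set $a=v=0$.

For typical $x$, optimality gives $P(x-a)=v/d$. Moreover $(v_j-a_j)(x_j-a_j)\le0$ for every $j$. Therefore
$$\langle a,x-a\rangle\ge\langle v,x-a\rangle=\|v\|^2/d .$$
The left side is at most $\|x\|^2/4\le1$. It follows that
$$\|x-a\|^2\le\|x\|^2-\|a\|^2,\qquad\|v\|\le\sqrt d,\qquad\|P(x-a)\|\le d^{-1/2}.$$
The space $V$ is determined by $Z_{t-1}$. Listing all possible sets $S$, together with a $1/d$-net for $v$, lets us apply (1) with $\ell=Cn\log d$. Thus
$$\mathbb E\|a\|^2\le m_{t-1}+Cn\log d/d.\tag{4}$$

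Choose $\Gamma=-\lambda\epsilon\sqrt d\,(ag^\top+ga^\top)$, which is flat for typical $g$. The vector $g$ is independent of $(x,V,S)$. Hence $\mathbb E|\Gamma|^2=\lambda^2\epsilon^2(d+1)\,\mathbb E\|a\|^2$. For typical $x$ and $g$,
$$\|(\Delta-\Gamma)P\|_F\le\lambda\sqrt d\,\Big(\big|1-\|x\|^2\big|+4\|Pg\|+2d^{-1/2}\Big).$$
The right side has second moment at most $Cn$.

**Step 4: the recursion.** Combining (3), (4) and Proposition 3.2,
$$\log\Big(1+\frac{\epsilon^2s_t}{1+\epsilon^2}\Big)\le(1+2\epsilon)\lambda^2\epsilon^2m_{t-1}+\frac{C\delta}{\log d}.$$
The right side is at most $4\lambda^2\epsilon^2$. Use $e^y-1\le ye^y$, and choose $\epsilon$ so that $(1+\epsilon^2)(1+2\epsilon)e^{4\lambda^2\epsilon^2}\lambda^2\le\Lambda$. This gives $s_t\le\Lambda m_{t-1}+\delta_1$ with $\delta_1=C\delta/\log d$. Since $m_t=s_t/(1+s_t)$,
$$m_t\le\frac{\Lambda m_{t-1}}{1+\Lambda m_{t-1}}+\delta_1.\tag{5}$$

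Dropping the denominator gives $m_T\le\delta_1\sum_{t<T}\Lambda^t$. Next, if $m=(1-1/\Lambda)_++y\le1$ with $y\ge0$, then
$$m-\frac{\Lambda m}{1+\Lambda m}\ge\frac{\Lambda y^2}{1+\Lambda}.$$
Induction in (5) therefore gives $m_T\le(1-1/\Lambda)_++\sqrt{\delta_1(1+\Lambda)/\Lambda}$. Substituting both bounds into (2) proves the theorem. ∎

## 4 A First Attempt: Translating the Noise

Let $\mathcal L(V)$ be the span of the matrices $uv^\top+vu^\top$ with $v\in V$ and $u\in\mathbb R^d$. Its orthogonal complement consists of the symmetric matrices that vanish on $V$. The orthogonal projection $\Pi_V$ onto $\mathcal L(V)$ satisfies $|\Pi_VA|\le\|AP_V\|_F$.

The inputs that produce a transcript $z$ form a translate $F_z$ of $\mathcal L(V)^\perp$. Each new query splits the current fiber into parallel fibers. Applying Fubini's theorem once per query gives a measure $\mathsf m$ on transcripts such that
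$$\int f(Y)\,dY=\int\mathsf m(dz)\int_{F_z}f\qquad\text{for all measurable }f\ge0.\tag{6}$$
In particular, if the input has density $f$, then the transcript has density $\int_{F_z}f$.

**Lemma 4.1 (Transport within fibers).** *Let $|s|\le1$, let $\Delta$ have entries bounded by one, and let $\mathcal G$ be an event. Suppose each $F_z\cap\mathcal G$ is divided measurably into at most $\mathcal N$ pieces. Suppose each piece is assigned a $C^1$ field $\xi$ on $F_z$ such that $\xi-\Delta\in\mathcal L(V)^\perp$, and such that the map $Y\mapsto Y+s(\xi(Y)-\Delta)$ of $F_z$ is injective with Jacobian $J_s>0$. At $Y=X+W$, put*
$$A_s=\sum_e\big[\varphi(W_e+s\xi_e)-\varphi(W_e)\big]-\log J_s ,$$
*and assume this is bounded on $\mathcal G$. Then*
$$\mathsf{KL}(\mathbf P_X\|\mathbf P_{X-s\Delta})\le\mathbb E[\mathbf 1_{\mathcal G}A_s]+\log\mathcal N+Cd^2\log d\cdot\mathbb P(\mathcal G^c).$$

*Proof.* Let $f_s$ be the density of $X-s\Delta+W$. The value of $f_s$ at the image of $Y$, multiplied by $J_s$, equals $f_0(Y)e^{-A_s}$. Changing variables on each piece gives
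$$\int_{F_z\cap\mathcal G}f_0e^{-A_s}\le\mathcal N\int_{F_z}f_s .$$
Let $L=d\mathbf P_{X-s\Delta}/d\mathbf P_X$. By (6), $\mathbb E[\mathbf 1_{\mathcal G}e^{-A_s}/(\mathcal NL)]\le1$. Since $\log u\le u-1$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}(-\log L-A_s-\log\mathcal N)\big]\le\mathbb P(\mathcal G^c).$$
On $\mathcal G^c$, use the bound $|\log L|\le Cd^2\log d$ from Lemma 3.1(2). ∎

The term of $A_s$ that is linear in $s$ is hard to control, because $V$ depends on $W$. To remove it, apply the lemma with the same fields at $s=1$ and at $s=-\eta$. The second divergence is nonnegative, so
$$\mathsf{KL}(\mathbf P_X\|\mathbf P_{X-\Delta})\le\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(A_1+\frac{A_{-\eta}}\eta\Big)\Big]+\frac2\eta\Big(\log\mathcal N+Cd^2\log d\cdot\mathbb P(\mathcal G^c)\Big).\tag{7}$$

The simplest field is $\xi=\Pi_V\Delta$, which is constant on each fiber. If $\varphi''\le L_0$ everywhere, then (7) bounds the divergence by $\frac{L_0}2\mathbb E|\Pi_V\Delta|^2$. But $L_0$ is at least the Fisher information of the noise, so this bound cannot place the threshold at $\lambda=1$. It is also useless for a density with an edge.

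## 5 A Sharper Bound: Transport by a Stein Kernel

We now prove Proposition 3.2. It suffices to obtain the coefficient $\frac12+5\eta$. We need two lemmas, proved in Appendices A and B. The first supplies the speed at which entries move, and it is where the variance of $\mu$ is used.

**Lemma 5.1 (Approximate Stein kernel).** *There is a $C^2$ function $\tau$ with compact support in $\mathcal I$ such that $\mathbb E_\mu\tau=1$ and the function $\omega=(-\log p)''\tau^2+(\tau')^2$ has mean $\bar\omega:=\mathbb E_\mu\omega\in[0,1+\eta]$.*

For the second, put $\gamma=\nu d^{-3}$. Given $S\subset[d]$, let $D$ be the diagonal matrix equal to $\gamma$ on $S$ and to $1$ elsewhere. Call a coordinate $\{i,j\}$ *inner* if $i,j\notin S$, and *outer* otherwise. Write $A=A^{\rm in}+A^{\rm out}$ accordingly. Let $\circ$ denote the entrywise product.

**Lemma 5.2 (Pruning).** *Let $B$ be a symmetric $0/1$ matrix whose entries on and above the diagonal are independent with means at most $10^{-4}$. With probability at least $1-d^{-4}$, the following holds for every subspace $V$. There is a set $S$, a measurable function of $(V,B)$ with $|S|\le\dim V\cdot\log^9d$, such that*
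$$|B^{\rm in}\circ R|^2\le\tfrac12|R|^2\qquad\text{for all }R\in\mathcal L(DV).$$

For a function $f$, let $f[W]$ be the matrix with entries $f(W_{\{i,j\}})$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $\mathcal I$. Choose it equal to one on the support of $\tau$ and on a set of $\mu$-measure at least $1-10^{-5}$. Let $B$ mark the entries where $\chi(W_e)<1$.

Let $\mathcal G$ be the event that the conclusion of Lemma 5.2 holds and
$$\|\tau[W]-\mathbf 1\mathbf 1^\top\|+\|\omega[W]-\bar\omega\mathbf 1\mathbf 1^\top\|\le C\sqrt d.\tag{8}$$
A symmetric matrix with independent, bounded, centered entries has norm at most $C\sqrt d$ except with probability $e^{-d}$ [24]. By Lemma 3.1(1), the entries in (8) have means $O(d^{-4})$. Hence $\mathbb P(\mathcal G^c)\le d^{-3}$.

Take $S$ from Lemma 5.2 on $\mathcal G$, and $S=\emptyset$ otherwise. We divide each fiber according to the value of $S$, so $\log\mathcal N\le CT\log^{10}d$.

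### 5.1 The Field

Let $\zeta>0$ be a small constant, chosen below. Let $c$ be a smooth odd function with $0\le c'\le1$ and $|c|\le2\zeta$, such that $c(r)=r$ for $|r|\le\zeta$. Put
$$G(w,r)=(1+\gamma)r-(1-\chi(w))\,c(r).$$
Then $\partial_rG\ge\gamma$, $rG\ge\chi(w)r^2$ and $|G|\le2|r|$. For $|r|\le\zeta$ we have $G=(\chi(w)+\gamma)r$, so small corrections barely move entries outside the support of $\chi$.

Freeze $V$, $S$ and $\Gamma$, and put $U=DV$. For $R\in\mathcal L(U)$, define $H(W,R)$ by
$$H_e=\begin{cases}\tau(W_e)\Gamma_e+G(W_e,R_e),&e\text{ inner},\\ R_e,&e\text{ outer}.\end{cases}$$
The map $R\mapsto\Pi_UH(W,R)$ is the gradient of a strongly convex function on $\mathcal L(U)$. So there is a unique $R=R(W)$ with
$$\Pi_UH(W,R)=\Pi_U\Delta^{\rm in}.\tag{9}$$
It is $C^1$ in $W$ by the implicit function theorem. Our field is
$$\xi=\Delta^{\rm out}+D\,H(W,R(W))\,D.$$
We have $\xi-\Delta=D(H-\Delta^{\rm in})D$ and $\mathcal L(U)=D\mathcal L(V)D$. Thus (9) says exactly that $\xi-\Delta\in\mathcal L(V)^\perp$.

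**The correction is small.** On $\mathcal G$, Lemma 5.2 and (9) give
$$\tfrac12|R|^2\le\langle R,H(W,R)-H(W,0)\rangle=\langle R,\ \Delta^{\rm in}-\tau[W]\circ\Gamma^{\rm in}\rangle .$$
For any matrix $E$, flatness gives $\|E\circ\Gamma^{\rm in}\|\le2\rho\|E\|$. Also, setting the coordinates in $S$ to zero maps $U$ into $V_S$. Using (8) and $|\Pi_UA|\le\|AP_U\|_F$, we obtain
$$|R|\le2\|(\Delta-\Gamma)P_{V_S}\|_F+C\rho\sqrt{Td}.\tag{10}$$

**The transport is injective.** Write $D_e=D_{ii}D_{jj}$ for $e=\{i,j\}$, and set $\widetilde R_e=R_e/D_e$. Then $\widetilde R\in\mathcal L(V)$. The coordinate $\xi_e$ is a function of $(W_e,\widetilde R_e)$. Its partial derivative in $\widetilde R_e$ is a number $\Omega_e>0$. Its partial derivative in $W_e$ is zero for outer $e$, and for inner $e$ it is
$$K_e=\tau'(W_e)\Gamma_e+\chi'(W_e)c(R_e).$$
Given a constant $\eta_1\in(0,\frac12)$, we take $\zeta$ small enough that $|K_e|\le\eta_1$ always.

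Suppose $W+s\xi(W)=W'+s\xi(W')$, where $W-W'\in\mathcal L(V)^\perp$ and $0<|s|\le1$. By the mean value theorem, with derivatives at intermediate points,
$$W_e-W'_e=-\frac{s\,\Omega_e}{1+sK_e}\,(\widetilde R_e-\widetilde R'_e).$$
Take the inner product with $\widetilde R-\widetilde R'\in\mathcal L(V)$. The left side gives zero, and the terms on the right all have one sign. Hence $\widetilde R=\widetilde R'$, and so $W=W'$.

### 5.2 The Cost

**The Jacobian.** Regard $K$ and $\Omega$ as diagonal operators in the coordinates $e$. Then $d\xi=K\,dW+\Omega\,d\widetilde R$, with $d\widetilde R\in\mathcal L(V)$ and $d\xi\perp\mathcal L(V)$. Let $Q$ be the orthogonal projection onto $(\Omega^{1/2}\mathcal L(V))^\perp$. These relations give
$$\Omega^{-1/2}d\xi=Q\,\Omega^{-1/2}K\,dW .$$
Since $K$ and $\Omega$ commute, the derivative of $\xi$ is similar to $QK$. Its eigenvalues $\sigma_k$ are therefore those of $QKQ$. They are real, bounded by $\eta_1$, and satisfy $\sum\sigma_k^2\le\sum K_e^2$.

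The derivative of $\xi$ has range in $\mathcal L(V)^\perp$, so the Jacobian along the fiber is $J_s=\prod_k(1+s\sigma_k)$. Taylor's theorem gives, for $\eta_1$ small enough,
$$-\log J_1-\frac{\log J_{-\eta}}\eta\le\frac{1+\eta}{2(1-\eta_1)^2}\sum_eK_e^2\le\frac{1+\eta}2\sum_{e\text{ inner}}\tau'(W_e)^2\Gamma_e^2+\eta|\Gamma|^2+C|R|^2.\tag{11}$$

**Inner entries.** The contribution of an entry to $A_1+A_{-\eta}/\eta$ is
$$\mathrm{cost}_e=\varphi(W_e+\xi_e)-\varphi(W_e)+\eta^{-1}\big[\varphi(W_e-\eta\xi_e)-\varphi(W_e)\big].$$
We claim that every inner entry satisfies
$$\mathrm{cost}_e\le\frac{1+\eta}2\big[(-\log p)''\tau^2\big](W_e)\,\Gamma_e^2+\eta\Gamma_e^2+C\log d\cdot R_e^2+2d^{-3}.\tag{12}$$
There are three cases.

- *$|R_e|>\zeta$.* Here $|\xi_e|+|\Gamma_e|\le C|R_e|$. The logarithmic bound in Lemma 3.1(2) gives $\mathrm{cost}_e\le C\log d\cdot R_e^2$, which implies (12).
- *$|R_e|\le\zeta$ and $\chi(W_e)=0$.* Here $|\xi_e|\le\gamma$. The Lipschitz bound in Lemma 3.1(2) gives $\mathrm{cost}_e\le2\gamma/\nu=2d^{-3}$.
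- *$|R_e|\le\zeta$ and $\chi(W_e)>0$.* Here $|\xi_e|\le3\zeta$, and $W_e$ lies in a fixed compact subset of $\mathcal I$. For small $\zeta$, Lemma 3.1(3) and Taylor's theorem give
$$\mathrm{cost}_e\le\tfrac{1+\eta}2\big((-\log p)''(W_e)+\eta_1\big)\xi_e^2.$$
Since $|\xi_e-\tau(W_e)\Gamma_e|\le2|R_e|$, we have $|\xi_e^2-\tau(W_e)^2\Gamma_e^2|\le\eta_1\Gamma_e^2+CR_e^2$. This gives (12) for small $\eta_1$.

The choices are made in the order $\eta,\tau,\chi,\eta_1,\zeta$, and none depends on $d$.

The leading terms of (11) and (12) add up to $\frac{1+\eta}2\sum_{\text{inner}}\omega(W_e)\Gamma_e^2$. The matrix $\Gamma^{\rm in}$ is flat and has rank at most two. So (8) gives
$$\sum_{e\text{ inner}}\omega(W_e)\Gamma_e^2\le\bar\omega|\Gamma|^2+C\rho\sqrt d\,|\Gamma|\le(1+2\eta)|\Gamma|^2+C\rho^2d.\tag{13}$$

**Outer entries.** Here $|\xi_e-\Delta_e|\le\gamma|R_e|$. By Lemma 3.1(2), replacing $\xi_e$ by $\Delta_e$ changes the total cost by at most $1+|R|^2$. For a fixed set $S$ there are at most $Td\log^9d$ outer entries, and they are independent. By Lemma 3.1(4) and Jensen's inequality, for $s\in\{1,-\eta\}$,
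$$\mathbb E\max_S\sum_{e\text{ outer}}\big[\varphi(W_e+s\Delta_e)-\varphi(W_e)\big]\le b\big(\log\mathcal N+CTd\rho^{2\kappa}\log^9d\big)\le CTd^{1-\kappa}\log^{16}d.\tag{14}$$
The maximum is over $|S|\le T\log^9d$. It is nonnegative because $S=\emptyset$ is allowed.

Insert (11)–(14) into (7), and bound $|R|$ by (10). The coefficient of $\mathbb E|\Gamma|^2$ is at most $\frac12(1+\eta)(1+2\eta)+2\eta\le\frac12+5\eta$. This proves Proposition 3.2. ∎

## 6 Attaining the Bounds

We prove Theorem 2.3 using two published facts, both valid for subexponential entries.

- **Outliers** [20, 21]. For $\lambda>1$, the top eigenvalue of $M$ tends to $\lambda+1/\lambda$. Its unit eigenvector $u$ satisfies $\langle u,\theta\rangle^2\to1-\lambda^{-2}$. The other eigenvalues lie in $[-2-o(1),2+o(1)]$.
- **Isotropic law** [22]. Fix unit vectors $y,y'$. With probability tending to one, uniformly for $z$ in a compact subset of $(2,\infty)$,
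$$y^\top(z-W/\sqrt d)^{-1}y'=\tfrac12\big(z-\sqrt{z^2-4}\big)\langle y,y'\rangle+O(d^{-1/2+o(1)}).$$

All estimates below hold with probability tending to one.

*Part 1.* Suppose we have a unit vector $y$ with $|\langle y,u\rangle|\ge d^{-\kappa/2-o(1)}$. The Chebyshev polynomial of degree $k$ for $[-2-\epsilon,2+\epsilon]$ is bounded by one on that interval. At the top eigenvalue it is at least $\frac12\lambda_\epsilon^k$, where $\lambda_\epsilon\to\lambda$ as $\epsilon\to0$. Apply this polynomial of $M$ to $y$, with $k=\lceil(\kappa+c/2)\log d/(2\log\lambda)\rceil$ and $\epsilon$ small. After normalization, the result is $\pm u+o(1)$.

If $\kappa=1$, a uniformly random $y$ suffices.

If $\kappa<1$, call a pair $i\ne j$ an *overshoot* when $\sqrt d\,M_{ij}$ lies beyond the hard edge. An overshoot determines the sign of $\theta_i\theta_j$. Given that sign, its probability has order $(\sqrt d\,|\theta_i\theta_j|)^{2\kappa}$. The lower bound is the hard-edge assumption, and the upper bound follows from regularity.

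Query the first column, and let $y$ be the normalized indicator of its overshoots. There are at most $d^{1-\kappa+o(1)}$ of them, and the corresponding $\theta_i$ all have the same sign. At least $d^{1-\kappa-o(1)}$ of them have $|\theta_i|\ge d^{-1/2}$. Hence $|\langle y,\theta\rangle|\ge d^{-\kappa/2-o(1)}$.

Now delete the first row and column of $M$. The remaining noise $W'$ is independent of $y$ and of the remaining spike $\theta'$. The top eigenvector of this minor is proportional to $(z-W'/\sqrt d)^{-1}\theta'$, where $z$ is its eigenvalue. Since $\kappa<1$, the isotropic law shows that $y$ has overlap at least $d^{-\kappa/2-o(1)}$ with this eigenvector. Apply the Chebyshev polynomial to the minor, at one query per product.

*Part 2.* Query the first $m=\lceil d^\kappa\rceil$ columns. Form the bipartite graph of overshoots between these columns and the rows $i>m$. Within a connected component, all rows have the same sign of $\theta_i$.

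Given $\theta$, choose a set $J$ of $\Omega(m)$ columns and a set of $\Omega(d)$ rows. Choose them with coordinates of magnitude at least $d^{-1/2}$ and with signs that permit overshoots. Each pair between these sets is an edge independently with probability $\Omega(d^{-\kappa})$.

Split $J$ into two nonempty parts, the smaller of size $s$. A chosen row has neighbors in both parts with probability $\Omega(sd^{-\kappa})$. So no row does with probability $\exp(-\Omega(sd^{1-\kappa}))$. A union bound over $s$ and the at most $d^s$ splits shows that $J$ lies in one component. A constant fraction of the chosen rows have a neighbor in $J$, so this component has $\Omega(d)$ rows.

Take the component with the most rows, and output the normalized indicator of those rows. Any $\Omega(d)$ coordinates of $\theta$ have absolute values summing to $\Omega(\sqrt d)$. The overlap is therefore bounded away from zero. ∎

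## 7 Conclusion

The logarithmic lower bound of [1] holds for every regular noise law. The variance of the noise fixes the rate of progress, the threshold and the final overlap. The roughness of its density fixes how much an algorithm gains by reading columns, and hence the constant in front of $\log d$.

Three questions remain. Our argument does not extend the testing bound of [1], because its additive error is much larger than one bit. At $\lambda=1$ it gives the lower bound of Corollary 2.2(2), but does not describe a shrinking window around that value. Finally, our transport needs a connected support and a $C^2$ density on it. We do not know whether the Hellinger condition alone suffices.

## Appendix A: One-Dimensional Lemmas

**Proof of Lemma 3.1.** (1) Regularity gives $\mathrm{TV}(p,p(\cdot+t))\le C|t|^\kappa$. A Cauchy variable of scale $\nu$ exceeds $\sqrt\nu$ in magnitude with probability at most $\sqrt\nu$. Hence $\mathrm{TV}(p,q)\le C\nu^{\kappa/2}+\sqrt\nu\le Cd^{-4}$.

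(2) The Cauchy density $k$ satisfies $k(w+t)/k(w)\le\min\{e^{|t|/\nu},\ 2+2t^2/\nu^2\}$ for all $w,t$. Such ratio bounds are preserved by convolution.

(3) Split $p$ using a smooth cutoff that is compactly supported in $\mathcal I$ and equals one near the given compact set. The inner part is $C^2$ with compact support, so its convolution with $k$ converges in $C^2$. The outer part contributes $o(1)$, because $k$, $k'$ and $k''$ tend to zero uniformly away from the origin. Finally, $p$ is bounded below on the compact set.

(4) Put $y=\varphi(w+t)-\varphi(w)$, so that $|y|\le b$ and $\mathbb Ee^{-y}=1$. Convolution contracts Hellinger distance, so $\mathbb E(e^{-y/2}-1)^2\le C|t|^{2\kappa}$. Checking the ranges $|y|\le1$, $y>1$ and $y<-1$ gives
$$y+e^{-y}-1\le Cb\,(e^{-y/2}-1)^2,\qquad y^2\le Cb^2(e^{-y/2}-1)^2 .$$
Now take expectations in $e^{y/b}\le1+y/b+y^2/b^2$. ∎

**Proof of Lemma 5.1.** Smooth mean-zero functions with compact support in $\mathcal I$ are dense among the mean-zero functions in $L^2(\mu)$. Approximate the function $w\mapsto w$ and rescale. This gives such a function $\psi$ with $\mathbb E_\mu[w\psi(w)]=1$ and $\mathbb E_\mu\psi^2\le1+\eta$. On $\mathcal I$, define
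$$\tau(w)=\frac1{p(w)}\int_w^\infty\psi\,p .$$
Because $\mathcal I$ is an interval and $\psi$ has mean zero, $\tau$ is $C^2$ with compact support in $\mathcal I$. Integration by parts gives $\mathbb E_\mu\tau=\mathbb E_\mu[w\psi]=1$. It also gives
$$\mathbb E_\mu\omega=\mathbb E_\mu\big[\big((-\log p)'\tau-\tau'\big)^2\big]=\mathbb E_\mu\psi^2 .\qquad∎$$

## Appendix B: Proof of Lemma 5.2

We use three known devices: counting matrices by random projection [17], a determinant potential for leverage scores [18], and the logarithmic cost of triangular truncation [19]. We first show that a matrix with a well-spread factorization cannot concentrate on $B$.

**Lemma B.1.** *With probability at least $1-d^{-4}$, the following holds for all $\mathcal R\subset[d]$, $\beta\in(0,1]$ and $m\ge1$. Let $(x_i)_{i\in\mathcal R}$ and $(y_j)_{j\in[d]}$ be vectors in a Euclidean space with $\|x_i\|\le1$, $\|y_j\|^2\le\beta$ and $\sum_j\|y_j\|^2\le m$. Suppose that $z_{ij}=\langle x_i,y_j\rangle$ satisfies $\sum_jz_{ij}^2\le1$ for each $i$. Then*
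$$\sum_{i\in\mathcal R,\ j\in[d]}B_{ij}z_{ij}^2\le\frac{|\mathcal R|}{16}+C\log^4d\cdot(\beta|\mathcal R|+m).$$

*Proof.* For $\mathcal O\subset[d]^2$, write $B(\mathcal O)=\sum_{(i,j)\in\mathcal O}B_{ij}$. Each independent entry appears at most twice in this sum, so $\mathbb Ee^{B(\mathcal O)}\le\exp(4\cdot10^{-4}|\mathcal O|)$. Fix a prefix-free code for the descriptions constructed below. By Markov's and Kraft's inequalities, with probability at least $1-d^{-4}$, every set with a description of $\ell$ bits satisfies
$$B(\mathcal O)\le4\cdot10^{-4}|\mathcal O|+\ell+4\log d.\tag{15}$$

Fix a power of two $t\in[1/d,1]$. We describe a matrix $\widetilde z$ with $|\widetilde z_{ij}-z_{ij}|\le t/4$ throughout. Columns with $\|y_j\|\le t/4$ are set to zero. Divide the others into $O(\log d)$ classes of the form $\|y_j\|^2\in(\alpha/2,\alpha]$, where $t^2/16\le\alpha\le\beta$. Such a class has at most $2m/\alpha$ columns.

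For each class, the Johnson–Lindenstrauss lemma [24] maps its vectors $y_j$ and all the $x_i$ into dimension $O(\alpha t^{-2}\log d)$. The map changes each $z_{ij}$ by at most $t/8$ and at most doubles norms. Rounding every coordinate to $O(\log d)$ bits adds error at most $t/8$. Listing the indices and rounded vectors over all classes takes
$$\ell_t\le Ct^{-2}\log^3d\cdot(\beta|\mathcal R|+m)$$
bits. These data and $t$ determine the set $\mathcal O_t=\{|\widetilde z_{ij}|\ge3t/4\}$, which satisfies
$$\{|z_{ij}|\ge t\}\subset\mathcal O_t\subset\{|z_{ij}|\ge t/2\}.$$
The second inclusion gives $\sum_tt^2|\mathcal O_t|\le6\sum z_{ij}^2\le6|\mathcal R|$. The first gives
$$\sum B_{ij}z_{ij}^2\le\frac{4|\mathcal R|}d+\sum_t4t^2B(\mathcal O_t),$$
where the first term accounts for entries smaller than $2/d$. Apply (15) and sum over the $O(\log d)$ values of $t$. ∎

We now work on the event of Lemma B.1. Let $n=\dim V\ge1$, and let $V_1,\dots,V_d\in\mathbb R^n$ be the rows of a matrix whose columns are an orthonormal basis of $V$. For a set $S$ and an index $j\notin S$, put
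$$G_S=\sum_{i\notin S}V_iV_i^\top+\gamma^2\sum_{i\in S}V_iV_i^\top,\qquad\ell_j(S)=V_j^\top G_S^{-1}V_j .$$
As $S$ grows, $G_S$ decreases and $\ell_j(S)$ increases.

Set $\beta_0=\log^{-7}d$. Start from $S=\emptyset$ and apply the following rules until neither applies, always choosing the smallest eligible index.

1. If some $j\notin S$ has $\ell_j(S)>\beta_0$, add $j$ to $S$.
2. Otherwise, if some $i\notin S$ and some $r$ with $r^\top G_Sr=1$ satisfy $\sum_{j\notin S}B_{ij}\langle r,V_j\rangle^2>\frac14$, add $i$ to $S$.

**Steps of the first kind.** Adding any index $j$ multiplies $\det G_S$ by $1-(1-\gamma^2)\ell_j(S)\le e^{-\ell_j(S)/2}$. The determinant starts at one and never falls below $\gamma^{2n}$. Let $\ell_j^*$ be the value of $\ell_j$ when $j$ is added, or its final value if $j$ is never added. The values of the latter type sum to at most $n$. Hence
$$\sum_j\ell_j^*\le4n\log(1/\gamma)+n=:m_0\le Cn\log d.$$
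So there are at most $m_0/\beta_0\le Cn\log^8d$ steps of the first kind.

**Steps of the second kind.** Number these steps $1,\dots,N$. Let $S_k$ be the set just before step $k$, and let $i_k$ and $r_k$ be the index and vector used. The indices $i_k$ are distinct. Put $z_{kj}=\langle r_k,V_j\rangle\mathbf 1\{j\notin S_k\}$. Then
$$\sum_jz_{kj}^2\le1,\qquad\sum_jB_{i_kj}z_{kj}^2>\tfrac14 .$$
Let $k(j)$ be the largest $k$ with $j\notin S_k$, or zero if there is none. Thus $j\notin S_k$ exactly when $k\le k(j)$.

Arrange $\{1,\dots,N\}$ in a binary search tree with $L\le1+\log_2d$ levels, counting each node as its own ancestor. If $k\le k'$, exactly one common ancestor $a$ of $k$ and $k'$ satisfies $k\le a\le k'$, namely the lowest one. If $k>k'$, none does. Define vectors with one block for each node $a$:

- $x_k$ has the block $G_{S_a}^{1/2}r_k$ at each ancestor $a\ge k$ of $k$.
- $y_j$ has the block $G_{S_a}^{-1/2}V_j$ at each ancestor $a\le k(j)$ of $k(j)$.

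All other blocks are zero, and $y_j=0$ if $k(j)=0$. Then $\langle x_k,y_j\rangle=z_{kj}$. Monotonicity of $G_S$ gives $\|x_k\|^2\le L$. Rule 1 did not apply at any $S_a$, so $\|y_j\|^2\le L\min\{\beta_0,\ell_j^*\}$.

Apply Lemma B.1 to the vectors $x_k/\sqrt L$ and $\sqrt L\,y_j$. It gives
$$\frac N4\le\frac N{16}+C\log^6d\cdot(\beta_0N+m_0).$$
Hence $N\le Cn\log^7d$. Altogether $|S|\le n\log^9d$ for large $d$.

**The final set.** Put $U=DV$. Since Rule 2 no longer applies,
$$\sum_{j\notin S}B_{ij}u_j^2\le\tfrac14\|u\|^2\qquad\text{for all }i\notin S,\ u\in U.$$
Any $R\in\mathcal L(U)$ can be written as $R_1+R_2^\top$, with $R_1=RP_U$ and $R_2=(\mathrm{Id}-P_U)RP_U$. The rows of $R_1$ and $R_2$ lie in $U$, and $\|R_1\|_F^2+\|R_2\|_F^2=\|R\|_F^2$. Since $B$ is symmetric,
$$\|B^{\rm in}\circ R\|_F\le\tfrac12\big(\|R_1\|_F+\|R_2\|_F\big)\le\|R\|_F/\sqrt2 .\qquad∎$$
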